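# Weight Splitting for a Minimum Common Base with Õ(r^{3/2} log W) Circuit and Cocircuit Queries or Õ(n√r log W) Independence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two matroids of rank $r$ on $n$ elements are given, with a common base and integer weights of absolute value at most $W\ge2$. We present two Las Vegas algorithms for finding a common base of minimum weight. The first asks for circuits and cocircuits of both matroids and makes $O(r^{3/2}\log n\log(rW))$ queries in expectation. The second uses only independence oracles and makes $\tilde O(n\sqrt r\log W)$ queries in expectation. In either model, the problem thus needs only $\tilde O(\sqrt r\log W)$ times as many queries as one run of the greedy algorithm. Both algorithms run in expected polynomial time.

**Keywords:** matroid intersection, weight splitting, cost scaling, query complexity, randomized algorithm

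## 1 Introduction

The *minimum common base problem* asks for a lightest set that is a base of each of two matroids. We assume that a common base exists and that the weights are integers of absolute value at most $W\ge 2$. We write $n$ for the number of elements and $r$ for the rank. The symbol $\tilde O$ hides powers of $\log n$.

A. Frank [13] solved the problem by splitting the weight vector between the two matroids. M. Shigeno and S. Iwata [22] let the splitting be approximate and adjusted it by an auction. Combined with shortest paths, as in the algorithm of S. Fujishige and X. Zhang [14], their method makes $O(n\sqrt r\log(rW))$ calls to a routine that finds a circuit or a cocircuit.

The known bounds for the weaker independence oracle are larger. Y. T. Lee, A. Sidford and S. C. Wong [18] used $\tilde O(n^2\log W)$ queries, and A. Ene and H. L. Nguyen [9] recently obtained $\tilde O(nr\log W)$. Without weights, J. Blikstad [4] obtained $\tilde O(nr^{3/4})$, building on [5]. With a rank oracle, the bounds are $\tilde O(n\sqrt r)$ without weights [7] and $\tilde O(nr^{3/4}\log W)$ with weights [24]. Auctions have also led to fast approximation algorithms [6, 17, 23].

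We prove two bounds on the expected number of queries.

- If circuits and cocircuits of both matroids are available, $O(r^{3/2}\log n\log(rW))$ queries suffice (Theorem 6). The factor $n$ of [14, 22] becomes $r\log n$. Note that [22] needs only cocircuits of one matroid and circuits of the other.
- With independence oracles, $\tilde O(n\sqrt r\log W)$ queries suffice (Theorem 18). This improves on [9] and, already without weights, on [4].

The second result concerns the number of queries. The remaining computation is polynomial, but we do not claim the same bound for it.

Section 2 sets up cost scaling. Section 3 proves the first result by an auction in which a random perturbation keeps all but $O(r\log n)$ elements out of each round. Section 4 replaces the auction by a Markov chain on split weights, which yields a fractional solution. Section 5 rounds this solution, and Section 6 completes it by shortest paths, each found with $\tilde O(n)$ independence queries.

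## 2 Preliminaries

Let $M_1,M_2$ be the matroids, $E$ their ground set, $w$ the weight vector and $B_{\rm opt}$ a minimum common base. We delete all loops and assume that $n$ exceeds a suitable constant. "With high probability" means with probability $1-O(n^{-2})$. See [21] for the standard facts used below.

We write $C_i(B|e)$ and $C_i^*(B|e)$ for fundamental circuits and cocircuits in $M_i$, and $\chi_B$ for the incidence vector of $B$. A base is $u$-minimum if and only if no single exchange lowers its weight.

Order $E$ by increasing $u$, breaking ties in a fixed way. The *greedy base* $B_i(u)$ consists of the elements not spanned in $M_i$ by their predecessors. It can be found with $n$ independence queries. It can also be found with $r$ cocircuit queries, by repeatedly taking the first element of a cocircuit that avoids the elements already chosen. Put
$$\Phi(u,v)=u(B_1(u))+v(B_2(v)).$$
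Then $\Phi(u,v)\le(u+v)(B)$ for every common base $B$.

A *scaling phase* receives $\varepsilon>0$ and a splitting $u+v=w$ with
$$w(B_{\rm opt})-\Phi(u,v)\le4r\varepsilon .\tag{2.1}$$
It returns vectors $\bar u,\bar v$ with $\|\bar u+\bar v-w\|_\infty\le\varepsilon$, and a common base $B$ that is $\bar u$-minimum in $M_1$ and $\bar v$-minimum in $M_2$.

**Lemma 1.** *A minimum common base is obtained after $O(\log(rW))$ phases.*

**Proof.** Start with $u=w$, $v=0$ and $\varepsilon=W$. After a phase, put $u=\bar u$ and $v=w-\bar u$. Then
$$w(B)-\Phi(u,v)=v(B)-v(B_2(v))\le2r\varepsilon .$$
Since $\Phi(u,v)\le w(B_{\rm opt})\le w(B)$, condition (2.1) holds for $\varepsilon/2$, and $B$ is optimal once $\varepsilon<1/(2r)$. ∎

The output of a phase can be checked by the greedy algorithm. It is therefore enough to complete a phase with constant probability within a query budget, since we can repeat it until it succeeds.

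Let $B_1$ be $u$-minimum in $M_1$ and $B_2$ be $v$-minimum in $M_2$. Call the elements of $B_1\setminus B_2$ *sources* and those of $B_2\setminus B_1$ *sinks*. The *exchange graph* on $E$ has two types of arcs, both of nonnegative length:

1. $(a,f)$, of length $u(f)-u(a)$, for $f\notin B_1$ and $a\in C_1(B_1|f)-f$;
2. $(f,a)$, of length $v(f)-v(a)$, for $f\notin B_2$ and $a\in C_2(B_2|f)-f$.

The following augmentation step is classical [13, 14].

**Lemma 2.** *Suppose $B_1\ne B_2$. Let $d$ be the distance from the sources, $D$ its minimum over the sinks, and $\pi=\min(d,D)$. Then $D\le(u+v)(B_{\rm opt})-\Phi(u,v)$ and $\Phi(u-\pi,v+\pi)\ge\Phi(u,v)$. Exchanging along a shortest source–sink path with fewest arcs gives a $(u-\pi)$-minimum base and a $(v+\pi)$-minimum base with one source fewer.*

**Proof.** Shift the weights by $\min(d,D')$ for a finite $D'\le D$. All lengths stay nonnegative, so both bases stay minimum, and $\Phi$ grows by $D'|B_2\setminus B_1|$. This proves the two inequalities.

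After the shift by $\pi$, the path has length zero. Its arcs of one type form a perfect matching between their tails and heads. Any other such matching would also have total length zero, and would contain an arc that shortcuts the path. The matching is therefore unique, and the exchange gives a base of the same weight [21, Theorem 39.13]. The vector $\chi_{B_1}-\chi_{B_2}$ changes only at the two ends of the path. ∎

## 3 The Algorithm with Circuits and Cocircuits

In this section a query returns a circuit or a cocircuit of either matroid within a given subset, if there is one. The whole exchange graph is obtained from $2r$ fundamental cocircuits.

Let $\Lambda=\lceil4\log_2n\rceil+3$, and choose the unit of weight so that $\varepsilon=\Lambda$. Draw independent integers $\xi(e)\ge0$ with $\Pr[\xi(e)\ge j]=2^{-j}$. With high probability all are at most $\Lambda-3$; otherwise we restart. From the input $u^{\rm in},v^{\rm in}$ of the phase, define
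$$u^0=\lfloor u^{\rm in}\rfloor,\qquad v^0=\lfloor v^{\rm in}\rfloor-\xi,\qquad c=u^0+v^0 .$$
Then $c(B_{\rm opt})-\Phi(u^0,v^0)\le5r\Lambda$.

We start from $u^0,v^0$ and their greedy bases. We maintain $u(e)+v(e)\in\{c(e),c(e)+1\}$, so that $\|u+v-w\|_\infty\le\varepsilon$. The element $e$ is *ready for side 1* in the first case and *ready for side 2* in the second. A *bid* of $e$ on side 1 raises $u(e)$ by one, and a bid on side 2 lowers $v(e)$ by one.

These are the elementary steps of [22]. We arrange them in depth-first rounds, in the manner of Gabow and Tarjan [15].

**Procedure** *search*$(e,i)$, for $e\in B_1\setminus B_2$

1. If $e$ is ready for side $3-i$, call *search*$(e,3-i)$.
2. Let $e$ bid on side $i$. If $B_i$ is still minimum, return.
3. If $i=1$, let $f$ minimize $u$ on $C_1^*(B_1|e)$ and set $B_1:=B_1-e+f$. If $i=2$, let $f$ maximize $v$ on $C_2(B_2|e)$ and set $B_2:=B_2+e-f$.
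4. If $f$ was a sink, keep all exchanges and abandon all pending calls.
5. Call *search*$(f,i)$, undo the exchange of line 3, and return.

A *round* begins by computing, for every $f\notin B_1\cup B_2$,
$$\tau_1(f)=\max_{a\in C_1(B_1|f)-f}u(a),\qquad \tau_2(f)=\max_{a\in C_2(B_2|f)-f}v(a).$$
We lower $v(f)$ to $\tau_2(f)$ and raise $u(f)$ by the same amount. Both bases remain minimum. Call the resulting weights $u^*,v^*$. Then, for each source $s$, we call *search*$(s,i)$, where $i$ is the side for which $s$ is not ready.

**Lemma 3.** *In a round, each element bids at most once on each side, and only when ready. Except between lines 2 and 3, the bases are minimum both for $u,v$ and for $u^*,v^*$.*

**Proof.** We argue by induction over time. We also show that when *search*$(e,i)$ starts, $e$ has not yet bid on side $i$ in this round. This holds for the initial call, since a source cannot be chosen as $f$ before its own search.

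Suppose line 3 follows the first bid of $e$ on side 1. Then
$$u^*(e)\le u^*(f)\le u(f)<u^*(e)+1 .$$
Hence $u^*(f)=u^*(e)$, and $f$ has not bid on side 1. The new base is minimum for both weight vectors. At the undo in line 5, both $e$ and $f$ have bid once, so their weights are again equal. Side 2 is symmetric.

It remains to consider line 1. Bids of an element alternate between the sides. So if $e$ is ready for side $3-i$ and has not bid on side $i$, it has not bid at all. During the inner call, $e$ cannot be chosen as $f$ on side $3-i$, because it has bid there. It cannot be chosen on side $i$ either, because $e\in B_1$ if $i=1$ and $e\notin B_2$ if $i=2$. Thus $e$ reaches line 2 ready for its first bid on side $i$. ∎

**Lemma 4.** *After $K$ rounds at most $(5\Lambda+1)r/K$ sources remain.*

**Proof.** An initial call either removes one source and one sink, or restores the bases after its source has bid on both sides. Suppose $k$ sources remain. Each has $u(s)=u^0(s)+K$. The remaining sinks have their initial weights, and $u+v\ge u^0+v^0$ everywhere. Hence
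$$\Phi(u^0,v^0)+Kk\le u(B_1)+v(B_2)=\Phi(u,v)\le c(B_{\rm opt})+r .\qquad∎$$

The next lemma uses a union bound over short descriptions of dual solutions, as in the sparsification of Quanrud [20].

**Lemma 5.** *With high probability, only $O(r\log n)$ elements bid in each of the first $K\le n$ rounds.*

**Proof.** Put $\tau=\tau_1+\tau_2$, and let $f\notin B_1\cup B_2$ at the start of a round. If $c(f)>\tau(f)$, then $u^*(f)>\tau_1(f)$, so $f$ lies in no $u^*$-minimum base. By Lemma 3 it never enters $B_1$ in this round, and so it does not bid. On the other hand, every such $f$ satisfies
$$c(f)\ge u(f)+v(f)-1\ge\tau(f)-1.\tag{3.1}$$

The function $\tau$ is determined by $B_1$, $B_2$, the values of $u$ on $B_1$ and the values of $v$ on $B_2$. All minimum bases have the same multiset of weights. By Lemma 3, each of these values therefore has the form $\lfloor u^{\rm in}(a)\rfloor+j$ or $\lfloor v^{\rm in}(a)\rfloor-j$, with $a\in E$ and $0\le j\le K+\Lambda$. So the configuration belongs to a family of size $n^{O(r)}$ that does not depend on $\xi$.

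Fix a configuration and condition on the set $F=\{f\notin B_1\cup B_2: c(f)\le\tau(f)\}$. Independently, each $f\in F$ has $c(f)\le\tau(f)-2$ with probability at least $1/4$. Thus $|F|\ge s$ and (3.1) hold together with probability at most $(3/4)^s$. Take $s$ to be a large multiple of $r\log n$ and sum over the configurations. ∎

Run $K=\lceil\sqrt r\rceil$ rounds. Each costs $2r$ queries for $\tau_1,\tau_2$ and one query per bid. Then remove the remaining $O(\sqrt r\log n)$ sources by Lemma 2, at $2r$ queries each. Together with Lemma 1, this proves the first result.

**Theorem 6.** *Given circuit and cocircuit oracles for both matroids, a Las Vegas algorithm finds a minimum common base with $O(r^{3/2}\log n\log(rW))$ expected queries, in expected polynomial time.*

## 4 The Zig-Zag Splitting Algorithm

From now on only independence queries are allowed. Searching a cocircuit is then expensive, so we replace the auction by a process whose near future can be predicted.

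In this process every element moves weight between the two matroids at constant speed, and occasionally reverses its direction. Such velocities are those of the zig-zag sampler [3]. Our analysis bounds the accumulated supergradient by an energy, as is done for smooth Hamiltonian dynamics in [8].

Put $m=n^2$, $T=m\lceil n/\sqrt r\rceil$ and $\sigma(y)=1/(1+\exp(-y))$. The input consists of $u,v$, a step $\delta>0$, and a vector $b\in[-1,1]^E$ with $\|b\|_1\le2r$. For $p\in\mathbf Z^E$, define
$$\Psi(p)=\delta^{-1}\bigl(\Phi(u+\delta p,v-\delta p)-\Phi(u,v)\bigr)-\langle b,p\rangle,$$
$$g(p)=\chi_{B_1(u+\delta p)}-\chi_{B_2(v-\delta p)}-b .$$
The function $\Psi$ is concave, and $g(p)$ is a supergradient at $p$.

**Algorithm** *zig-zag*

1. Set $p:=0$, $z:=0$ and $\theta:=(1,\dots,1)$. Repeat lines 2–4 $T$ times.
2. Set $z':=z+g(p)$.
3. Independently for each $e$, keep $\theta(e)$ with probability
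$$\min\Bigl\{1,\ \frac{\sigma(\theta(e)z'(e)/m)^3}{\sigma(\theta(e)z(e)/m)^3}\Bigr\},$$
and reverse its sign otherwise.
4. Set $z:=z'$ and $p:=p+\theta$.

Let $(p_t,z_t,\theta_t)$ be the state after $t$ steps, and put $g_t=g(p_t)$. A *period* consists of $m$ consecutive steps.

Since $0<(\ln\sigma)'<1$, a reversal of $e$ requires $\theta_t(e)g_t(e)<0$ and has probability at most $3|g_t(e)|/m$. We draw in advance a uniform number in $[0,1]$ for every pair $(t,e)$, and reverse if it is below the reversal probability. We say that $e$ has an *alarm* at $t$ if the number is below $6/m$, and a *loud alarm* if it is below $3|b(e)|/m$. Every reversal needs an alarm.

With high probability every element has $O(\log n)$ alarms in every period. We abandon the run otherwise.

**Observation 7.** *While $\theta(e)=-1$, the set of predecessors of $e$ can only shrink in $M_1$ and only grow in $M_2$. The opposite holds while $\theta(e)=1$. Hence the membership of $e$ in each greedy base changes at most once between consecutive reversals of $e$.*

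**Lemma 8.** *Put $\kappa=8mn\ln n$. With high probability, $\|z_t\|_1\le\Psi(p_t)+\kappa$ for all $t\le T$.*

**Proof.** For $s=\pm1$, let $\rho(y,s)=\sigma(sy)^3\exp(-sy)$. Then $\rho(0,s)=1/8$ and $\rho(y,s)\le\exp(-|y|)$.

Let $Q(s,s')$ be the transition probability of line 3 when $z(e)/m$ moves from $y$ to $y'$. We claim that
$$\sum_s\rho(y,s)Q(s,s')\le\rho(y',s')\exp(s'(y'-y)).\tag{4.1}$$
By symmetry, assume $y'\ge y$. For $s'=-1$, equality holds. For $s'=1$, the claim reads
$$\exp(2y)\bigl(\sigma(-y)^3-\sigma(-y')^3\bigr)\le\sigma(y')^3-\sigma(y)^3 .$$
This follows by integrating $-\frac{d}{dx}\sigma(-x)^3=\exp(-2x)\frac d{dx}\sigma(x)^3$ over $[y,y']$.

Let $N_t=\sum_{j<t}\|g_{j+1}-g_j\|_1$. Let $\nu_t(p,z,\theta)$ be the expectation of $\exp(-N_t/m)$ times the indicator that the state at time $t$ is $(p,z,\theta)$. We show by induction that
$$\nu_t(p,z,\theta)\le8^n\exp(\Psi(p)/m)\prod_e\rho(z(e)/m,\theta(e)).\tag{4.2}$$
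This holds for $t=0$. A state $(p',z',\theta')$ determines the previous values $p=p'-\theta'$ and $z=z'-g(p)$. Sum (4.2) over the previous $\theta$, applying (4.1) in each coordinate. We obtain (4.2) for the new state, with $\Psi(p')$ replaced by
$$\Psi(p)+\langle g(p),\theta'\rangle-\|g(p')-g(p)\|_1\le\Psi(p)+\langle g(p'),\theta'\rangle\le\Psi(p').$$
This completes the induction.

Both $p_t$ and $z_t+tb$ are integer vectors in $[-T,T]^E$. So at most $(2(2T+1)^2)^n$ states are possible at time $t$. By (4.2), each state violating the assertion has $\nu_t\le8^nn^{-8n}$. Since $T\le n^3$, the total over all such states and all $t$ is at most $n^{-n}$.

Finally, unless the run is abandoned, Observation 7 gives $N_T=O(n^2\log n)$. Then $\exp(N_T/m)$ is polynomial in $n$, and the lemma follows. ∎

**Lemma 9.** *The algorithm, including its greedy bases at all times, can be simulated with $\tilde O(n\sqrt r)$ expected independence queries.*

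**Proof.** We halve time intervals recursively and treat them from left to right. On entering an interval $I=[a,a']$, we know the state at time $a$.

*Intervals consisting of whole periods.* Define the *shadow* of $M_1$ as follows. Let $D_a=\{e:\theta_a(e)=-1\}$, ordered by weight at time $a$. Let $S_t$ be the greedy base of $M_1|D_t$ in this order. Obtain $D_{t+1}$ from $D_t$ by deleting the elements of $S_t$ with an alarm at $t$, and all elements with a loud alarm at $t$.

By induction, no element of $D_t$ has reversed in the steps from $a$ up to time $t$. Indeed, such elements keep their relative order, so those in the true base of $M_1$ lie in $S_t$. Those outside the true base have $g_t(e)\le|b(e)|$ and need a loud alarm to reverse.

Define the shadow of $M_2$ symmetrically. Let $A_I$ consist of the two true bases at time $a$, all sets $S_t$ of both shadows, and all elements with a loud alarm in $I$. An element outside $A_I$ never reverses in $I$. It enters neither base, by its shadow for one matroid and by Observation 7 for the other.

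An element of $S_t$ stays there until it is deleted. The set $S_t$ has at most $r$ elements and is independent of the alarms at $t$. Since also $\|b\|_1\le2r$, we get
$$\mathbf E|A_I|=O(r(a'-a)/m).$$

Next, $A_{I'}\subseteq A_I$ for a half $I'$ of $I$. To see this, denote the shadow of $I'$ by $D'_t,S'_t$. Initially $D_t'\supseteq D_t$, with compatible orders. This implies $S'_t\cap D_t\subseteq S_t$, so the inclusion persists. Hence no element outside $A_I$ enters $S'_t$, and the shadows of $I'$ can be computed within $A_I$.

To compute a shadow, process its elements in order. For the current element $e$, the part of $S_t$ preceding $e$ is already known for every $t$, and its span decreases with $t$. A binary search finds the first time at which it does not span $e$. Each level of the recursion thus costs $\tilde O(n+rT/m)$ expected queries.

*Intervals within a period $I$.* Restrict both matroids to $A_I$. We now adapt the reduction of Eppstein [10], treating each matroid separately.

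On entering $[a,a']$, let $M$ be the current minor and $B_t$ its greedy base at time $t$. Let $Q$ be the set of its elements with an alarm in the interval. The future weights of all other elements are known. Let $X_t$ and $Y_t$ be the greedy bases of $M/Q$ and $M\setminus Q$. Then
$$X_t\subseteq B_t\setminus Q\subseteq Y_t,\qquad|Y_t\setminus X_t|\le|Q|.$$
As in Observation 7, membership in $X_t$ and in $Y_t$ is monotone in $t$. So we may contract $X_a\cap X_{a'}$ and delete everything outside $Q\cup Y_a\cup Y_{a'}$.

This takes four greedy runs in $M$ and leaves at most $3|Q|+|B_a\triangle B_{a'}|$ elements. Over one level of the recursion these sizes sum to $O(|A_I|\log n)$. At a leaf we run the greedy algorithm in the remaining minors and perform the step. A period therefore costs $\tilde O(|A_I|)$ queries.

The total is $\tilde O(n+rT/m)=\tilde O(n\sqrt r)$. ∎

## 5 Rounding by Scaling

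Let $x=(x_1,x_2)$, where $x_i$ is a convex combination of incidence vectors of bases of $M_i$. Its *imbalance* is $\|x_1-x_2\|_1$. Its *gap* at $(u,v)$ is
$$\langle u,x_1\rangle+\langle v,x_2\rangle-\Phi(u,v).$$

**Lemma 10.** *Suppose that $x$ has gap at most $\gamma$ and that $x_1-x_2$ is known. With high probability, one run of* zig-zag *yields new $x,u,v$ with gap at most $7\gamma/8$. The sum $u+v$ is unchanged, each weight moves by at most $\gamma/8$, and the imbalance grows by $O(\sqrt r\log n)$.*

**Proof.** Take $b=x_1-x_2$ and $\delta=\gamma/(8\kappa)$. The gap of $x$ at $(u+\delta p,v-\delta p)$ is its old gap minus $\delta\Psi(p)$. If $\Psi(p_t)\ge\kappa$ for some $t$, we keep $x$ and adopt those weights. They have moved by at most $\delta T\le\gamma/8$.

Otherwise Lemma 8 gives $\|z_t\|_1\le2\kappa$ for all $t$. We keep $u,v$ and replace $x$ by the average of the greedy bases at times $0,\dots,T-1$. The vector $x_1-x_2$ changes by $z_T/T$, whose norm is at most $2\kappa/T=O(\sqrt r\log n)$. The new gap is
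$$\frac\delta T\sum_{t<T}\bigl(\Psi(p_t)-\langle g_t,p_t\rangle\bigr)
=\frac\delta T\Bigl(\sum_{t<T}\Psi(p_t)-\sum_{0<t<T}\langle\theta_t,z_T-z_t\rangle\Bigr)\le5\delta\kappa=\frac{5\gamma}8.\qquad∎$$

Thus $O(\log(\gamma/\gamma'))$ runs reduce the gap from $\gamma$ to $\gamma'$, and move each weight by at most $\gamma$ in total.

To obtain bases, we adapt the girth-doubling argument of Fenner, Gurjar and Thierauf [11]. Choose the unit so that $\varepsilon=1$. Put
$$\alpha_j=n^{-12j},\qquad\beta_j=n^{-9}\alpha_j,\qquad L=\lceil\log_2n\rceil .$$
By (2.1), we may start from $x_1=x_2=\chi_{B_{\rm opt}}$ and $\gamma=4r$, since only the difference $x_1-x_2=0$ has to be known. First reduce the gap to $\alpha_1$. Then do the following for $j=1,\dots,L$.

1. Add to each $u(e)$ an independent uniform number from $[0,\alpha_j]$. The gap is now at most $2n\alpha_j$.
2. Reduce the gap to $\alpha_{j+1}$.
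3. Sort $E$ by $u$, and cut it into *blocks* wherever consecutive weights differ by more than $\beta_j$. Do the same for $v$.

Let $F_j$ be the bipartite multigraph whose nodes are these blocks. Each element is an edge joining its $u$-block to its $v$-block.

**Lemma 11.** *With probability $1-o(1)$, the graph $F_L$ is a forest.*

**Proof.** Iteration $j+1$ moves each weight by at most $3n\alpha_{j+1}\le\beta_j/4$. So its blocks refine those of iteration $j$. We show inductively that $F_j$ has no cycle of length at most $2^j$.

For $j=1$ there are at most $n^2$ candidates for such a cycle. For $j\ge2$, a candidate is a closed trail of $F_{j-1}$. Cut it into four trails of length at most $2^{j-2}$. Each is determined by its ends, because $F_{j-1}$ has no cycle of length at most $2^{j-1}$. Hence there are at most $16n^4$ candidates, all fixed before iteration $j$.

The weights within a new block differ by at most $n\beta_j$. If a candidate is a cycle of $F_j$, the alternating sum of $u+v$ along it is therefore at most $n^2\beta_j$ in absolute value. Step 2 does not change $u+v$, so by step 1 this has probability at most $2n^{-7}$. A union bound finishes the proof. ∎

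**Lemma 12.** *With probability $1-o(1)$ and $\tilde O(n\sqrt r)$ expected queries, we obtain $\bar u,\bar v\in\frac14\mathbf Z^E$ and minimum bases $B_1,B_2$ for them, such that*
$$\|\bar u+\bar v-w\|_\infty\le1,\qquad|B_1\setminus B_2|=O(\sqrt r\log^3n),\qquad(\bar u+\bar v)(B_{\rm opt})-\Phi(\bar u,\bar v)=O(r^2).$$

**Proof.** The procedure above makes $O(\log^2n)$ runs, so the final imbalance is $k=O(\sqrt r\log^3n)$.

Let $\emptyset=E_0\subset E_1\subset\cdots$ be the unions of initial $u$-blocks, and put $M_1'=\bigoplus_s(M_1|E_s)/E_{s-1}$. Define $M'_2$ likewise. For a base $B$ of $M_1$, let
$$\operatorname{def}(B)=\sum_s\bigl(\operatorname{rk}_{M_1}(E_s)-|B\cap E_s|\bigr).$$
The rank of $B$ in $M_1'$ is at least $\sum_s(|B\cap E_s|-\operatorname{rk}_{M_1}(E_{s-1}))=r-\operatorname{def}(B)$. Moreover,
$$u(B)-u(B_1(u))=\int\bigl(\operatorname{rk}_{M_1}\{u\le y\}-|B\cap\{u\le y\}|\bigr)\,dy\ge\beta_L\operatorname{def}(B).$$
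The same statements hold for $M_2$. The gap is at most $\alpha_{L+1}\le\beta_L$, so averaging over the bases in $x$ gives, for every $S\subseteq E$,
$$\operatorname{rk}_{M_1'}(S)+\operatorname{rk}_{M_2'}(E\setminus S)\ge x_1(S)+x_2(E\setminus S)-1\ge r-k-1 .$$
By Edmonds' intersection theorem, $M_1'$ and $M_2'$ have a common independent set of size at least $r-k-1$.

A largest one is found with $O(n)$ queries. Root the trees of $F_L$ and work upward. At a node $X$, choose a maximal independent set $I_X$ among the edges offered by its children. Offer the parent edge if it can be added to $I_X$. The union of the sets $I_X$ is independent in both matroids. It is largest because every edge is spanned by $I_X$ at one of its ends $X$.

Extend this set to bases $B_1$ of $M'_1$ and $B_2$ of $M'_2$. Replace each weight by the least weight in its block, rounded down to a multiple of $1/4$. The resulting $\bar u,\bar v$ are constant on blocks and nondecreasing along them, so $B_1,B_2$ are minimum. Their sum is within $1$ of $w$. Each weight is within $4r+1$ of its input value, which gives the last estimate. ∎

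## 6 Shortest Paths with Independence Queries

It remains to apply Lemma 2 $\tilde O(\sqrt r)$ times. Replace each length $\ell$ in the exchange graph by $4n\ell+1$, and call the result $G$. Its lengths are positive integers, and its shortest paths are the original shortest paths with fewest arcs. By Lemmas 2 and 12, we need only distances below a power of two $R=n^{O(1)}$.

To *relax* from $X$ to $Y$, given labels $d$ on $X$, means to find for every $y\in Y$ an arc $(x,y)$ with $x\in X$ that minimizes $d(x)+\ell(x,y)$.

**Lemma 13.** *A relaxation in $G$ or its reverse takes $O((|X|+|Y|)\log n)$ queries.*

**Proof.** Treat the two types of arcs separately. For each type, $d(x)+\ell(x,y)$ is a key of $x$ plus a function of $y$. A set $Z\subseteq B$ meets $C(B|f)$ exactly when $(B\setminus Z)+f$ is independent, so circuits admit binary search [7, 19].

If the heads lie outside the base, search the circuit of each head for the tail of least key. If the tails lie outside the base, scan them by increasing key. For each one, list the heads in its circuit that have not yet been found. ∎

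We first reduce exact distances to crude estimates, by a recursion similar to that of Ghaffari and Trygub [16].

Let $H$ be a digraph on a set $U$, with positive integer lengths and a set of sources. Fix a shortest-path forest. An *$\alpha$-estimator up to $R'$* receives $Z\subseteq N\subseteq U$ and $h\le R'$. Using $\tilde O(|N|)$ queries, it returns $N'\subseteq N$ such that:

- $N'$ contains the end of every path of the forest that starts in $Z$, lies in $N$ and has length less than $h$;
- every vertex of $N'$ is within distance $\alpha h$ of $Z$ in $H$.

**Lemma 14.** *Let $R'=n^{O(1)}$ be a power of two. Suppose $H$ has an $\alpha$-estimator up to $R'$, and relaxations take $\tilde O(|X|+|Y|)$ queries. Then all distances below $R'$, with shortest paths, can be found with $\tilde O(\alpha|U|)$ queries.*

**Proof.** The call *solve*$(t,h,N)$ settles the vertices with distance in $[t,t+h)$. On entry, exactly the vertices of distance below $t$ are settled. The set $N$ consists of unsettled vertices and contains all those to be settled by the call. Its labels account for all arcs from settled vertices, and sources have label $0$. We begin with *solve*$(0,R',U)$.

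Let $Z$ be the set of vertices in $N$ with label below $t+h$. If $h=1$, settle $Z$. Otherwise obtain $N'$ from the estimator. It contains every vertex to be settled, because the first unsettled vertex on its forest path lies in $Z$. Call *solve*$(t,h/2,N')$. Relax from the newly settled vertices to the rest of $N'$, and call *solve* on that rest for the second half of the interval.

A vertex of $N'$ has distance in $[t,t+(\alpha+1)h)$. It therefore lies in $O(\alpha)$ such sets for each value of $h$. ∎

The estimators come from nested directed low-diameter decompositions [2], as in Filtser's embeddings into acyclic digraphs [12].

A *hierarchy of height $j$* is an ordered tree of subsets of $E$, called *cells*, in which each cell is partitioned by its children. The root $E$ has level $j+1$, and the cells of level $0$ are singletons. We require that any two vertices in a cell of level $i\le j$ be within distance $2^i$ in $G$, in both directions. An arc is *backward in a cell* if it leads from one child of the cell to an earlier child.

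Let $J=\log_2R+2$ and $\eta=1/(2\lambda J)$, where $\lambda=\Theta(\log^2n)$ is fixed in the proof of Lemma 16. Given a hierarchy, form $G^+$ from $G$ by two changes.

- Add $\lfloor\eta2^i\rfloor$ to the length of each arc that is backward in a cell of level $i$. Its length is then at least $\eta2^i$.
- Join all ordered pairs in each cell of level $i\le j$ by *shortcuts* of length $2^i$.

Distances in $G^+$ are at least those in $G$. A relaxation in $G^+$ takes $\tilde O(|X|+|Y|)$ queries. Indeed, shortcuts are known explicitly. For the other arcs, halve the list of children of each cell recursively and relax between the halves, where the added length is constant.

**Lemma 15.** *Given a hierarchy of height $j$ and $Z\subseteq N$, we can label $N$ with $\tilde O(|N|)$ queries so that the following hold. Each finite label is the length of a walk from $Z$ in $G^+[N]$. The end of any path from $Z$ in $G^+[N]$ of length $\ell\le2^{j+1}$ has label at most $\ell/\eta$.*

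**Proof.** Start with label $0$ on $Z$ and $\infty$ elsewhere, and restrict all cells to $N$.

To *sweep* a cell, sweep its children in order. Before each child is swept, all arcs into it from earlier children must have been relaxed. We arrange this by processing the first half of the children recursively, relaxing to the second half, and then processing the second half. Finally, apply the shortcuts of the cell if it is not the root. Sweeping the root costs $\tilde O(|N|)$ queries.

Consider a path of length $\ell$ inside a non-root cell of level $i$. We claim that after the sweep, the label of its end exceeds the initial label of its start by at most $\ell/\eta$. If $\ell\ge\eta2^i$, the shortcuts ensure this. Otherwise the path contains no backward arc of the cell and no shortcut of level $i$ or more. It then visits the children in order, and the claim follows by induction.

The same reasoning applies to a path in the root that has no backward arc of the root. A path of length at most $2^{j+1}$ has at most $1/\eta$ such arcs. It therefore suffices to alternate $\lceil1/\eta\rceil+1$ times between sweeping the root and relaxing from $N$ to $N$. ∎

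By Lemmas 14 and 15, we can compute exact distances below $2^{j+1}$ in any induced subgraph $G^+[U]$ with $\tilde O(|U|)$ queries. The same holds for its reverse. This computation is deterministic, so $U$ may depend on the hierarchy.

**Lemma 16.** *With $\tilde O(n)$ queries we can construct, with high probability, a hierarchy of height $J$. Counting failed constructions as zero, each arc of $G$ has expected length in $G^+$ at most three times its length in $G$.*

**Proof.** For height $0$, put the singletons in any order. No length changes.

Given height $j$, we construct an ordered partition of $E$ by ball carving in $G^+$, following [1]. Singletons are parts. A set $U$ with $|U|\ge2$ is treated as follows, with all balls taken in $G^+[U]$.

Compute the in-balls and out-balls of radius $2^j$ around $O(\log n)$ random vertices. These estimate the sizes of both balls of every vertex to within $0.05|U|$. The construction fails if an estimate is wrong, and this probability can be made $n^{-10}$.

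Call a vertex *out-light* if its out-ball has estimated size at most $0.6|U|$, and define *in-light* similarly. Two vertices that are light in neither direction are within distance $2^{j+1}$ of each other, since their balls intersect.

Order the out-light vertices randomly and draw a radius uniformly from $\{0,\dots,2^j-1\}$. Let $A$ be the union of the out-balls of this radius around the shortest prefix for which $|A|\ge0.1|U|$. If there is no such prefix, use all out-light vertices. Binary search finds the prefix, and $|A|\le0.75|U|$. Define $A'$ likewise from in-balls. There are three cases.

- If $|A|\ge0.1|U|$, recurse on $U\setminus A$ and $A$, in this order.
- Otherwise, if $|A'|\ge0.1|U|$, recurse on $A'$ and $U\setminus A'$, in this order.
- Otherwise, recurse on $A'\setminus A$, output $U\setminus(A\cup A')$ as one part, and recurse on $A$.

The recursion has depth $O(\log n)$ and costs $\tilde O(n)$ queries.

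An arc $(x,y)$ of current length $\ell$ becomes backward only if it leaves $A$ or enters $A'$. If it leaves $A$, the radius lies in $[a,a+\ell)$, where $a$ is the distance to $x$ from some prefix. In a random order, these distances take at most $1+\ln n$ finite values in expectation. The case of $A'$ is symmetric. Summing over the recursion, the arc is backward with probability at most $\lambda\ell/2^{j+1}$, for a suitable $\lambda=\Theta(\log^2n)$.

Make the parts the cells of level $j+1$ under a new root, and restrict the old hierarchy to each part. An arc gains length only if it is backward in the new root, and then gains at most $\eta2^{j+2}$. Its expected length is thus multiplied by at most $1+2\eta\lambda=1+1/J$. After $J$ steps the factor is less than $3$. ∎

**Corollary 17.** *With high probability, all distances below $R$ from the sources in $G$, together with shortest paths, can be found with $\tilde O(n)$ independence queries.*

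**Proof.** Fix a shortest-path forest of $G$ and build $O(\log n)$ independent hierarchies. The forest has at most $n^2$ paths. By Markov's inequality, with high probability each of them is lengthened by a factor of at most $6$ in some hierarchy.

Since $6R\le2^{J+1}$, we can apply Lemma 15 in every hierarchy and return the vertices that receive a label at most $6h/\eta$. This is a $(6/\eta)$-estimator for $G$ up to $R$. Now apply Lemma 14. ∎

Lemma 12, followed by $\tilde O(\sqrt r)$ applications of Lemma 2 and Corollary 17, completes a scaling phase with constant probability within $\tilde O(n\sqrt r)$ queries. All probabilities and random numbers can be approximated to polynomially many bits with negligible effect. Lemma 1 now gives the second result.

**Theorem 18.** *Given independence oracles for both matroids, a Las Vegas algorithm finds a minimum common base with $\tilde O(n\sqrt r\log W)$ expected queries, in expected polynomial time.*

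## 7 Concluding Remarks

The greedy algorithm uses $r$ cocircuit queries or $n$ independence queries. Theorems 6 and 18 solve the weighted problem for two matroids within a factor $\tilde O(\sqrt r\log W)$ of these numbers.

By the usual padding with dummy elements [9, Section 2.2], Theorem 18 also applies to a maximum-weight common independent set, with $r$ the smaller of the two ranks. In particular, a largest common independent set can be found with $\tilde O(n\sqrt r)$ expected independence queries.

Both algorithms are randomized and only weakly polynomial. We have not optimized the logarithmic factors in Theorem 18, and we prove no lower bound.
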